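# Fading Revelations: Decidability Lost and Regained in POMDPs with Omega-Regular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost-sure parity objectives become decidable in partially observable Markov decision processes (POMDPs) when every step reveals the state with a fixed positive probability. We ask what happens when this probability fades. We fix a nonincreasing sequence $\varepsilon_t\in(0,1)$ and reveal the state at step $t$ with probability $\varepsilon_t$. Almost-sure parity is then decidable if and only if $\sum_t\varepsilon_t^k=\infty$ for every $k$. For simpler objectives, decidability is not monotone in the amount of information. Almost-sure reachability is decidable both at a constant rate and without revelations, yet it is undecidable for $\varepsilon_t=\Theta(t^{-\alpha})$, for every real $0<\alpha\le1$. It remains undecidable whenever the expected number of revelations grows like a positive power of an iterated logarithm. When this number tends to infinity more slowly than every iterated logarithm, parity with priorities $0,1,2$ is EXPTIME-complete again. For these priorities, we obtain a decidable optimistic semantics for all POMDPs that is strictly finer than the strongly revealing one.

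## 1 Introduction

A partially observable Markov decision process (POMDP) describes an agent who controls a stochastic system but sees only signals about its state. We study whether the agent can meet an omega-regular specification with probability $1$. This is decidable for reachability and Büchi objectives, and undecidable for coBüchi objectives (Baier, Bertrand, and Größer 2008).

**Our starting point** is the optimistic semantics of Belly et al. (2025). They turn any POMDP $\mathcal P$ into a *strongly revealing* POMDP $\mathcal P_{\mathsf{sr}}$, in which each transition discloses the new state with a small probability. All parity objectives are decidable in $\mathcal P_{\mathsf{sr}}$, and a negative answer carries over to $\mathcal P$. The value of the small probability does not affect the answer. However, any constant value gives the agent arbitrarily long stretches of perfect observation, infinitely often.

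The question of this paper is **how fast revelations may fade before decidability is lost**. We let the probability $\varepsilon_t$ of a revelation decrease with time, as it would for an ageing sensor or for inspections that are gradually phased out. Let $R(T)=\sum_{t\le T}\varepsilon_t$. One might expect a single threshold, at the point where $R$ becomes bounded and revelations eventually stop. Table 1 shows that there are several.

| Schedule | Example | Reachability, Büchi | CoBüchi, $\{0,1,2\}$ | $\{1,2,3\}$, parity |
|---|---|---|---|---|
| dense | $R(T)\asymp T/\ln T$ | in EXPTIME | EXPTIME-complete | EXPTIME-complete |
| intermediate | $R(T)\asymp\sqrt T,\ \ln T,\ \ln\ln T$ | undecidable | undecidable | undecidable |
| sparse | $R(T)\asymp\log^*T$ | in EXPTIME | EXPTIME-complete | undecidable |
| summable | $R$ bounded | in EXPTIME | undecidable | undecidable |

*Table 1: Existence of an almost-sure strategy under a fixed schedule (Definition 2). The last row coincides with the classical problem.*

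**Our contributions.**

- We determine exactly the schedules for which parity objectives are decidable. These are the dense schedules, and they all give the same answer as $\mathcal P_{\mathsf{sr}}$ (Theorems 1 and 2).
- We show that reachability is undecidable under every intermediate schedule (Theorem 3). This holds although every strategy almost surely receives infinitely many revelations.
- We give an exponential-time algorithm for priorities $0,1,2$ under sparse schedules (Theorem 4). When the answer is positive, a single finite-memory strategy wins under every schedule with unbounded $R$.

The four rows cover every schedule of the order of a finite product of real powers of $t,\ln t,\ln\ln t,\dots$ They do not cover all schedules. For the remaining ones we settle only the last column.

**Outline.** Sections 2 and 3 set up the model. Sections 4, 5, and 6 treat dense, intermediate, and sparse schedules. Sections 7 and 8 discuss related works and open questions. The longer proofs are in the appendix.

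## 2 Preliminaries

### 2.1 POMDPs

A POMDP $\mathcal P=(Q,\mathsf{Act},\mathsf{Sig},\delta,q_0)$ has finite sets of states, actions, and signals, and an initial state $q_0$. Playing $a$ in $q$ produces the signal $s$ and the state $q'$ with rational probability $\delta(q,a)(s,q')$. We write $n=|Q|$ and let $\beta$ be the least positive transition probability. Step $t\ge1$ leads from $q_{t-1}$ to $q_t$.

A *strategy* maps the past actions and signals to a distribution on actions. Finite-memory strategies may randomize. For $S\subseteq Q$, the *belief support* after $a$ and $s$ is
$$S\cdot as=\{q'\mid \exists q\in S,\ \delta(q,a)(s,q')>0\}.$$
This notation extends to sequences of actions and signals.

Given a priority for each state, a play satisfies the *parity objective* if the largest priority seen infinitely often is even. Büchi objectives use priorities $\{1,2\}$ and coBüchi objectives use $\{0,1\}$. Reachability is a special case of both, once the target is made absorbing. A strategy is *almost sure* if it satisfies the objective with probability $1$.

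We use two results of Belly et al. (2025). A POMDP is *strongly revealing* if every possible transition can occur with a signal that identifies its target state. The *belief-support MDP* has the nonempty supports as states and the updates above as transitions. A support receives the largest priority of its elements.

- **(B1)** (Sections 4.1 and 5.1.) A strongly revealing POMDP has an almost-sure strategy if and only if its belief-support MDP has one. In that case, some pure strategy depending only on the current support is almost sure. The question is decidable in EXPTIME.
- **(B2)** (Appendix D.) If every strategy reaches a set of states with positive probability, then every strategy reaches it within $2^n$ steps with probability at least $\beta^{2^n}$.

### 2.2 Probabilistic automata and tests

Our probabilistic automata read finite words and may have an initial distribution. An automaton is *weak* if it accepts every word with probability at most $1/2$. It is *$r$-fast* if there is a constant $C$ such that, for every $L\ge2$, some word of length at most $CL^{1/r}$ is rejected with probability at most $L^{-2}$.

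**Lemma 1.** *For each integer $r\ge2$, no algorithm distinguishes weak automata from $r$-fast automata.*

The proof in Appendix A is a quantitative form of the amplification of Gimbert and Oualhadj (2010).

Our reductions assemble POMDPs from components. Signals announce which component is entered and nothing else. An action that has no meaning in the current component leads to a losing sink $\bot$.

The *test* of an automaton is the following component. On entry, a state is drawn from the initial distribution. The agent plays a word, followed by the action $\mathsf{check}$. This *run* of the test *passes* if the current state is accepting and *fails* otherwise.

## 3 Revelation schedules

**Definition 1.** A *schedule* is a nonincreasing sequence $\varepsilon=(\varepsilon_t)_{t\ge1}$ in $(0,1)$. In $\mathcal P[\varepsilon]$, the agent receives the usual signal at step $t$. In addition, with probability $\varepsilon_t$ and independently of everything else, it is told $q_t$. We call this a *revelation at time $t$*. We say that $\mathcal P$ is *$\varepsilon$-winning* if $\mathcal P[\varepsilon]$ has an almost-sure strategy.

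The schedule is fixed and is not part of the input. It need not be computable.

Define iterated logarithms by $\lambda_0(t)=t$ and $\lambda_{j+1}(t)=\max(1,\ln\lambda_j(t))$.

**Definition 2.** A schedule is *summable* if $R$ is bounded, and *divergent* otherwise. It is

- *dense* if $\sum_t\varepsilon_t^k=\infty$ for every integer $k\ge1$;
- *intermediate* if it is not dense and, for some $j\ge0$,
$$0<\limsup_{T\to\infty}\frac{\ln R(T)}{\ln\lambda_j(T)}<\infty;$$
- *sparse* if it is divergent and $R(T)=O(\lambda_j(T))$ for every $j$.

Suppose that $\varepsilon_t=\Theta(\prod_j\lambda_j(t)^{-\alpha_j})$ with finitely many nonzero real exponents. If $\alpha_0=0$, the schedule is dense. Otherwise, let $j$ be the first index with $\alpha_j\ne1$. If $\alpha_j>1$, the schedule is summable. If $\alpha_j<1$, then $R(T)=\lambda_j(T)^{1-\alpha_j+o(1)}$ and the schedule is intermediate.

The schedule $\varepsilon_t=\frac12\prod_{j\ge0}\lambda_j(t)^{-1}$ is sparse, since comparison with an integral gives $R(T)=\Theta(\log^*T)$.

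**Lemma 2.** *The following hold for parity objectives and every schedule $\varepsilon$.*

1. *If $\mathcal P$ has an almost-sure strategy, it is $\varepsilon$-winning. If it is $\varepsilon$-winning and $\varepsilon\le\varepsilon'$ pointwise, it is $\varepsilon'$-winning.*
2. *If $\varepsilon$ is summable and $\mathcal P$ is $\varepsilon$-winning, then $\mathcal P$ has an almost-sure strategy.*
3. *Deleting an initial segment of $\varepsilon$ does not change which POMDPs are winning.*
4. *Deciding whether a coBüchi POMDP is $\varepsilon$-winning is EXPTIME-hard.*

The proof is in Appendix A. Items 1 and 2 reduce the last row of Table 1 to known results (Baier, Bertrand, and Größer 2008; Chatterjee, Doyen, and Henzinger 2010).

**Example 1 (Locks).** A *$k$-lock* is a component with $k$ successive positions. On arrival at each position, a hidden fair bit is drawn. The agent either guesses it or abstains, and then moves on. A wrong guess leads to $\bot$. The lock is passed if all $k$ bits were guessed, and failed otherwise.

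An almost-sure strategy can only guess a bit that has just been revealed, so passing requires $k$ consecutive revelations. Let $\mathcal L_k$ repeat a $k$-lock until it is passed and then move to a target. If $\sum_t\varepsilon_t^k=\infty$, then by monotonicity the sum diverges along every arithmetic progression, so $\mathcal L_k$ is $\varepsilon$-winning. Otherwise, choose $t_0$ with $\sum_{t\ge t_0}\varepsilon_t^k<1$. With positive probability there is no revelation before $t_0$ and there are never $k$ consecutive ones afterwards. Hence $\mathcal L_k$ is $\varepsilon$-winning exactly when $\sum_t\varepsilon_t^k=\infty$.

A check is *blind* if no revelation has occurred since its component was entered, the time of entry included. Given the agent's observations, a blind check in a test fails with exactly the rejection probability of the word played.

## 4 Dense schedules

### 4.1 Decidability of parity

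**Theorem 1.** *Let $\mathcal P$ have $n$ states and a parity objective, and assume $\sum_t\varepsilon_t^n=\infty$. Then $\mathcal P$ is $\varepsilon$-winning if and only if $\mathcal P_{\mathsf{sr}}$ has an almost-sure strategy. In particular, almost-sure parity is EXPTIME-complete under every dense schedule.*

The strategy given by (B1) still wins. Each path it relies on needs at most $n$ revelations within a bounded time, and such bursts keep occurring. Details are in Appendix B.

### 4.2 Undecidability of parity for priorities 1, 2, and 3 without density

**Theorem 2.** *If $\varepsilon$ is not dense, it is undecidable whether a POMDP with priorities in $\{1,2,3\}$ is $\varepsilon$-winning.*

We adapt the reduction of Belly et al. for weakly revealing POMDPs. If $\sum_t\varepsilon_t^k<\infty$, we require $k$ tests to be passed in one short attempt. Eventually, every successful attempt contains a blind check. The proof is in Appendix B.

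## 5 Intermediate schedules

**Theorem 3.** *If $\varepsilon$ is intermediate, it is undecidable whether a POMDP with a reachability objective is $\varepsilon$-winning.*

A reachability objective has no priority with which to punish a failed check, so we punish it with a delay. The simplest instance of the construction is:

```
            pass                pass                pass
  1-lock  ------->  test of A  ------->   k-lock  ------->  target
 (prison) <-------             <-------
            fail                fail
```

Take $\varepsilon_t=\frac12t^{-2/3}$ and $k=1$. Suppose first that the automaton $\mathcal A$ is weak. Each revelation then buys a bounded expected number of visits to the last lock. The expected number of successes is $O(\sum_t\varepsilon_t^2)$, which is finite, and the target is missed with positive probability.

Suppose now that $\mathcal A$ is $r$-fast with $r\ge3$. The agent can return to the prison only finitely often while trying the last lock every $O(t^{1/r})$ steps. Since $\sum_t t^{-1/r}\varepsilon_t=\infty$, the target is reached almost surely.

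Two further devices are needed in general. For logarithmic growth of $R$, we insert a ladder of tests above the prison. Each rung takes a logarithm of the delay that a failure can cause. For schedules such as $\frac12t^{-1/2}$, which lie exactly at the threshold of a lock, we add a component that acts as a lock of fractional length. Appendix C gives the full proof.

## 6 Sparse schedules

A very rare revelation samples the play at a random and distant time. It is therefore useful for detecting sets of states that are visited with positive frequency. We show that all other sets are visited so rarely that a sparse schedule may miss them forever.

### 6.1 A gap for visit frequencies

This subsection concerns $\mathcal P$ without added revelations. Let $W,X\subseteq Q$. A strategy is *$W$-safe from $q$* if the play from $q$ almost surely visits only states of $W$.

**Definition 3.** A state $q$ *sustains $X$ in $W$* if there are a finite-memory $W$-safe strategy from $q$, a real $\varphi>0$, and an integer $J\ge0$ such that
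$$\sum_{t=1}^T\Pr(q_t\in X)\ge\varphi\,(T-J)\qquad\text{for all }T.$$

**Proposition 1.** *Whether $q$ sustains $X$ in $W$ is decidable in exponential time. If it does not, there is a constant $C$ such that every $W$-safe strategy from $q$ satisfies*
$$\sum_{t=1}^T\Pr(q_t\in X)\le \frac{CT}{\lambda_j(T)}\qquad\text{for all }T\ge1,\text{ where }j=2\cdot3^n.$$

The proof, in Appendix D, turns a high frequency into bounds on return times. These bounds force a family of pairs of supports to stabilize after boundedly many exponentiations.

### 6.2 Decidability of parity for priorities 0, 1, and 2

Assume that the priorities lie in $\{0,1,2\}$. Let $Z$ be the set of states from which some strategy of $\mathcal P$ almost surely never visits priority $1$. For $W\subseteq Q$, let $\Gamma(W)$ be the least set $X$ containing every state $q$ that has a $W$-safe strategy and satisfies one of the following:

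- **(a)** $q\in Z$;
- **(b)** some $W$-safe strategy from $q$ visits priority $2$ with positive probability;
- **(c)** $q$ sustains $X$ in $W$.

Sustaining is monotone in $X$ and in $W$. Hence $\Gamma$ is well defined and monotone. Let $W^*$ be its greatest fixed point.

**Proposition 2 (Soundness).** *If $q_0\in W^*$, a single finite-memory strategy is almost sure in $\mathcal P[\varepsilon]$ for every divergent schedule $\varepsilon$.*

**Proposition 3 (Completeness).** *If $\mathcal P$ is $\varepsilon$-winning for some sparse schedule $\varepsilon$, then $q_0\in W^*$.*

Both are proved in Appendix D.

**Theorem 4.** *For a POMDP with priorities in $\{0,1,2\}$, the following are equivalent:*

1. *it is $\varepsilon$-winning for some sparse schedule;*
2. *it is $\varepsilon$-winning for every divergent schedule;*
3. *one finite-memory strategy is almost sure under every divergent schedule.*

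*Deciding these conditions is EXPTIME-complete, with hardness already for coBüchi objectives.*

*Proof.* Propositions 2 and 3 give $1\Rightarrow q_0\in W^*\Rightarrow3$. The implications $3\Rightarrow2\Rightarrow1$ hold because sparse schedules exist and are divergent.

Computing $W^*$ takes polynomially many evaluations of (a), (b), and (c). The first two are safety and reachability questions on belief supports. The third is handled by Proposition 1. Hardness is Lemma 2(4). ∎

### 6.3 A finer optimistic semantics

For priorities in $\{0,1,2\}$, we obtain
$$\mathcal P\text{ has an almost-sure strategy}\ \Longrightarrow\ q_0\in W^*\ \Longrightarrow\ \mathcal P_{\mathsf{sr}}\text{ has an almost-sure strategy}.$$
Both implications are strict, as $\mathcal L_1$ and $\mathcal L_2$ show. Computing $W^*$ thus refutes strictly more instances than solving $\mathcal P_{\mathsf{sr}}$, within the same complexity class.

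No schedule gives a finer decidable semantics for these priorities. Every divergent schedule accepts at least the same instances, and every summable schedule gives back the undecidable classical problem.

## 7 Related works

The closest work is that of Belly et al. (2025), who introduced weak and strong revelations and the optimistic semantics. Their separation between priorities $\{0,1,2\}$ and $\{1,2,3\}$ reappears in our sparse row. A divergent schedule guarantees infinitely many revelations under every strategy, which is their weakly revealing condition. Theorem 3 shows that this condition no longer suffices when the probabilities depend on time.

For strongly revealing POMDPs, Asadi et al. (2026) solve limit-sure parity and approximate the parity value. Asadi, Chatterjee, and Lurie (2026) approximate the long-run average value. Chen and Liew (2023) study discounted MDPs whose state is received with a constant probability. In all these works, the revelation probability is bounded away from zero. Posterior-deterministic POMDPs (Fijalkow et al. 2026) limit the loss of information in a different way.

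Positive long-run frequency has been studied before. Chatterjee, Henzinger, and Tracol (2011) decide the positive limit-average problem for probabilistic automata. Chatterjee, Saona, and Ziliotto (2022) show that finite memory approximates the long-run average value of a POMDP, which yields a dichotomy between linear and sublinear growth. Proposition 1 supplies the explicit rate that we need. Its proof uses the return-time counting behind the lemma of Kac (1947), and pairs of supports as in Appendix F of Belly et al.

Our reductions rest on the gap theorem of Condon and Lipton (1989). The sieve in Appendix C is a variant of Example 1 of Belly et al. The nested words used on the ladder are of the kind called polynomial sequences by Fijalkow (2017).

## 8 Perspectives

Fading revelations preserve decidability of all parity objectives exactly when they are dense. Below that rate, the decidable cases we found are separated from it by a wide range in which even reachability is undecidable.

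For reachability and for priorities $\{0,1,2\}$, our classification leaves out schedules between the scales of Definition 2, such as those with $R(T)\asymp\exp\sqrt{\ln T}$. We do not know whether any of them is decidable. It would also be interesting to know whether values can be approximated under sparse schedules.

## A Additional details for Sections 2 and 3

We use three standard facts throughout.

- **Monotonicity.** If $\sum_t\varepsilon_t^\kappa<\infty$ for a real $\kappa>0$, then $\varepsilon_t=O(t^{-1/\kappa})$. If the sum diverges, it diverges along every arithmetic progression.
- **Abel's inequality.** Let $x,y,w$ be nonnegative sequences, with $w$ nonincreasing. If $\sum_{t\le T}x_t\le\sum_{t\le T}y_t$ for all $T$, then $\sum_tw_tx_t\le\sum_tw_ty_t$.
- **Lévy's lemma.** If random variables $Y_i\in[0,1]$ are adapted to a filtration $(\mathcal H_i)$, then almost surely $\sum_iY_i$ and $\sum_i\mathbb E[Y_i\mid\mathcal H_{i-1}]$ are both finite or both infinite.

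**Proof of Lemma 1.** Fix a rational $0<\eta<1/2$. No algorithm distinguishes automata that accept some word with probability at least $1-\eta$ from automata that accept every word with probability at most $\eta$ (Condon and Lipton 1989; Madani, Hanks, and Condon 2003). Take $\eta=8^{-2r-1}$ and let $\mathcal B$ be an instance.

We build $\mathcal A$ with two new letters. The letter $\sharp$ ends a run of $\mathcal B$ and starts a new one. The letter $\flat$ ends a *round* of runs, discards any unfinished run, and restarts $\mathcal B$. Initially, $\mathcal A$ tosses a fair coin.

- On heads, it accepts if some completed round contains only accepting runs.
- On tails, it accepts if no completed round contains only rejecting runs.

Suppose that $\mathcal B$ accepts every word with probability at most $\eta$, and fix an input of $\mathcal A$. Each round is at least as likely to contain only rejecting runs as only accepting runs, and rounds are independent. The acceptance probabilities on heads and on tails therefore sum to at most $1$, so $\mathcal A$ is weak.

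Suppose that $\mathcal B$ accepts $w$ with probability at least $1-\eta$. The word $((w\sharp)^u\flat)^{4^u}$ has length $O(8^u)$. For large $u$, its rejection probability is at most
$$(1-2^{-u})^{4^u}+(4\eta)^u\le e^{-2^u}+2^{-u}8^{-2ru}\le8^{-2ru}.$$
Taking the least sufficiently large $u\ge(\log_8L)/r$ shows that $\mathcal A$ is $r$-fast. ∎

**Proof of Lemma 2.** (1) The agent may ignore revelations. Under $\varepsilon'$, it may also keep a revelation at time $t$ with probability $\varepsilon_t/\varepsilon'_t$, which simulates $\varepsilon$. By Kuhn's theorem, this private randomization can be realized by a strategy.

(2) With probability $\prod_t(1-\varepsilon_t)>0$, no revelation ever occurs. Conditioned on this event, an almost-sure strategy of $\mathcal P[\varepsilon]$ acts as an almost-sure strategy of $\mathcal P$.

(3) Let $\varepsilon^+=(\varepsilon_{t+1})_{t\ge1}$. One direction follows from $\varepsilon^+\le\varepsilon$. For the other, fix a strategy and a history of length $T$, including its revelations. Its probability under $\varepsilon^+$ is at most its probability under $\varepsilon$ multiplied by
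$$\prod_{t\le T}\frac{1-\varepsilon_{t+1}}{1-\varepsilon_t}\le\frac1{1-\varepsilon_1}.$$
This uniform bound extends to all events. Hence null events under $\varepsilon$ are null under $\varepsilon^+$.

(4) Almost-sure safety in POMDPs is EXPTIME-hard (Chatterjee, Doyen, and Henzinger 2010). Make the unsafe states absorbing with priority $1$, and give priority $0$ to the others. A violation has a finite witness, which also has positive probability of occurring with no revelation. So revelations do not change the answer. ∎

## B Additional details for Section 4

**Proof of Theorem 1.** Choose a rational constant $c\in[\varepsilon_1,1)$. Then $\mathcal P[c]$ is a finite strongly revealing POMDP with the same belief-support MDP as $\mathcal P_{\mathsf{sr}}$. By (B1), the two have the same answer. By Lemma 2(1), if $\mathcal P$ is $\varepsilon$-winning then it is $c$-winning.

Conversely, let $\sigma$ be a pure support-based almost-sure strategy of $\mathcal P[c]$. Under any schedule, $\sigma$ induces a possibly time-inhomogeneous Markov chain on pairs $(q,S)$ with $q\in S$. For $a=\sigma(S)$ and $\delta(q,a)(s,q')>0$, there is an ordinary edge to $(q',S\cdot as)$ and a revealing edge to $(q',\{q'\})$. This graph does not depend on the schedule. Since $\sigma$ wins in $\mathcal P[c]$, every reachable bottom strongly connected component has an even largest priority.

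A simple path has at most $M=n2^n$ edges. At most $n$ of them are revealing, because revealing edges have only $n$ possible targets. Starting at time $t$, such a path is followed with probability at least
$$(\beta(1-\varepsilon_1))^M\,\varepsilon_{t+M}^n.$$
The sum of these bounds over $t=0,M,2M,\dots$ diverges. By Lévy's lemma, the chain almost surely enters a bottom component and then visits each of its vertices infinitely often. So $\sigma$ is almost sure in $\mathcal P[\varepsilon]$.

The complexity follows from (B1) and Lemma 2(4). ∎

**Proof of Theorem 2.** Fix $k$ with $\sum_t\varepsilon_t^k<\infty$, and let $\mathcal A$ be weak or $2$-fast. Take $k$ copies of the test of $\mathcal A$ and three further states: $\mathsf{start}$, which is initial, $\mathsf{good}$, and $\mathsf{bad}$. The state $\mathsf{good}$ has priority $2$, $\mathsf{bad}$ has priority $3$, and all other states have priority $1$.

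From $\mathsf{good}$ and $\mathsf{bad}$ the play moves to $\mathsf{start}$, and from there to copy $1$. Inside a copy, each letter or check leads to $\mathsf{start}$ with probability $1/2$ and has its usual effect otherwise. A failure leads to $\mathsf{bad}$. A pass leads to the next copy, or to $\mathsf{good}$ after copy $k$. An *attempt* is a maximal stay in the copies.

*Suppose that $\mathcal A$ is weak.* An attempt begun at time $t$ lasts until time $t+i$ only if it survives $i$ fair coins, which are independent of the revelations. The probability that an attempt begins at $t$ and contains at least $k$ revelations is therefore at most
$$\varepsilon_t^k\sum_{i\ge0}\binom i{k-1}2^{-i}=2\varepsilon_t^k.$$
Almost surely, only finitely many attempts contain $k$ revelations. If $\mathsf{good}$ is visited infinitely often, there are thus infinitely many blind checks. Given the observations, each of them leads to $\mathsf{bad}$ with probability at least $1/4$. By Lévy's lemma, every strategy wins with probability $0$.

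*Suppose that $\mathcal A$ is $2$-fast.* The agent ignores revelations and plays in copy $i$ a word accepted with probability $x_i>0$. Let $g_i$ and $b_i$ be the probabilities that an attempt entering copy $i$ ends in $\mathsf{good}$ and in $\mathsf{bad}$. With $g_{k+1}=1$ and $b_{k+1}=0$, we have $g_i>0$ and
$$\frac{b_i}{g_i}=\frac{b_{i+1}}{g_{i+1}}+\frac{1-x_i}{x_i\,g_{i+1}}.$$
Choosing the words in the order $k,\dots,1$ makes $b_1/g_1$ as small as desired.

In round $m$, the agent repeats words with $b_1/g_1\le2^{-m}$ until $\mathsf{good}$ or $\mathsf{bad}$ is visited. Almost surely every round ends, and only finitely many end in $\mathsf{bad}$. This strategy is almost sure, and Lemma 1 concludes. ∎

## C Additional details for Section 5

Fix an intermediate schedule, with $j$ as in Definition 2. Let $k\ge1$ be the largest integer with $\sum_t\varepsilon_t^k=\infty$. We distinguish three cases and choose integers $\ell$ and $r$ in each.

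- **Case I: $j\ge1$.** Here $k=1$, because $\varepsilon_t\le R(t)/t$. Let $a$ be the limit superior in Definition 2. Choose integers $d>a+1$ and $r>d/a$, and put $\ell=1$.
- **Case II: $j=0$ and $\sum_t\varepsilon_t^{k+\gamma}=\infty$ for some $\gamma>0$.** Choose $r\ge(k+1)/\gamma$ and put $\ell=k$.
- **Case III: $j=0$ and there is no such $\gamma$.** Then $\varepsilon_t\le t^{-1/k+o(1)}$. This forces $k\ge2$, since otherwise $R(T)=T^{o(1)}$. Put $r=4k$ and $\ell=k-1$.

In all cases $r\ge2$. The reduction depends on the schedule only through the case and these integers.

### C.1 The construction

**Lemma 3.** *For each $d\ge1$, there is an automaton $\mathcal D_d$ such that, for all integers $m\ge1$:*

1. *every word shorter than $m^d$ is rejected with probability at least $2^{-m}$;*
2. *some word $v_m$ of length $\Theta(m^d)$ is rejected with probability at most $(|v_m|+1)2^{-m}$.*

*Proof.* The state consists of $d$ bits, initially *dirty*, and a flag, initially down. The letter $a_i$ makes bit $i$ clean with probability $1/2$ and leaves it unchanged otherwise. For $i\ge2$, it also raises the flag if bit $i-1$ is dirty, and then makes bit $i-1$ dirty. A state is accepting if the flag is down and bit $d$ is clean.

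Treat the end of the word as one occurrence of $a_{d+1}$. A word is rejected exactly when some occurrence of some $a_{i+1}$ finds bit $i$ dirty. For a given occurrence, this has probability $2^{-u}$, where $u$ counts the letters $a_i$ since the previous $a_{i+1}$ or the start. If all these counts are at least $m$, then $a_1$ occurs at least $m^d$ times. This proves (1).

For (2), let $v^{(1)}=a_1^m$ and $v^{(i)}=(v^{(i-1)}a_i)^m$. Take $v_m=v^{(d)}$ and apply a union bound. ∎

In Case III we also use the *sieve*. It holds one hidden bit, which is dirty on entry. The action $\mathsf{wait}$ makes the sieve *expire* with probability $1/2$. If it does not expire, a dirty bit stays dirty with probability $\rho=2^{-8k}$, and a clean bit stays clean. The action $\mathsf{check}$ passes exactly when the bit is clean. A blind check after $u$ waits thus fails with probability $\rho^u$.

Given an automaton $\mathcal A$, we build a POMDP $\mathcal P_{\mathcal A}$ with rungs $0,\dots,h$, where $h=j+1$.

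- Rung $0$, the *prison*, is a $k$-lock. The initial state leads to it, and failing it restarts it.
- Rungs $1,\dots,j$ are tests of $\mathcal D_d$. They exist only in Case I.
- Rung $h$ is the test of $\mathcal A$.
- Passing rung $i<h$ leads to rung $i+1$. Failing rung $i\ge1$ leads to rung $i-1$.
- Passing rung $h$ starts a *trial*. A trial consists of the sieve, in Case III only, followed by a final $\ell$-lock.
- Failing the check of the sieve leads to the prison. Expiry of the sieve, or failure of the final lock, leads to rung $h$. Passing the final lock leads to the target.

A *fall* is a move to the prison from rung $1$ or from the sieve. Theorem 3 follows from Lemma 1 and the next two lemmas.

### C.2 Weak automata

**Lemma 4.** *If $\mathcal A$ is weak, then $\mathcal P_{\mathcal A}$ is not $\varepsilon$-winning.*

*Proof.* Suppose that $\sigma$ is almost sure. Then it never guesses an unrevealed bit. Fix $t_0$ and condition on the absence of revelations before $t_0$. This event has positive probability, so $\sigma$ remains almost sure. The revelations remain independent, with probabilities at most $\varepsilon_t$.

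Let $x_t$ be the probability of entering the final lock at time $t$. The prison cannot be passed without revelations, so $x_t=0$ for $t<t_0$. We will find a nonnegative sequence $y$, independent of $t_0$, such that
$$\sum_{t\le T}x_t\le\sum_{t\le T}y_t\ \text{ for all }T,\qquad \sum_ty_t\varepsilon_t^\ell<\infty.\tag{1}$$

This suffices. Entering a lock at time $t$ is independent of the revelations from time $t$ on. By Abel's inequality, the target is therefore reached with probability at most
$$\sum_tx_t\min(\varepsilon_t,\varepsilon_{t_0})^\ell\le\sum_ty_t\min(\varepsilon_t,\varepsilon_{t_0})^\ell.$$
As $t_0\to\infty$ we have $\varepsilon_{t_0}\to0$, so the right side tends to $0$ by dominated convergence. This is a contradiction.

To prove (1), let $c_i$ and $f_i$ be the expected numbers of checks and of failed checks at rung $i$ in the first $T$ steps. Each fall is preceded by its own passage of the prison. So the expected number of falls is at most $\sum_{t\le T}\varepsilon_t^k$, and in particular $f_1\le R(T)$. Similarly, $f_{i+1}\le c_i$ for $1\le i<h$.

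The expected number of checks that are not blind is at most $R(T)$. A blind check at rung $h$ fails with probability at least $1/2$, so
$$c_h\le R(T)+2f_h.\tag{2}$$
At most $T/m^d$ checks follow a word of length at least $m^d$. By Lemma 3, for $1\le i\le j$ and all $m\ge1$,
$$c_i\le R(T)+T/m^d+2^mf_i.\tag{3}$$

*Case I.* We have $R(T)=O(\lambda_j(T)^{d-1})$. We show by induction that $c_i=O(T/\lambda_i(T)^d)$ for $1\le i\le j$. For large $T$, apply (3) with
$$m=\lceil\tfrac12\log_2\lambda_{i-1}(T)\rceil=\Theta(\lambda_i(T)).$$
The last term of (3) is $O(\sqrt T\,R(T))$ if $i=1$, and $O(T/\lambda_{i-1}(T)^{d-1/2})$ if $i\ge2$. Both are $O(T/\lambda_i(T)^d)$, which completes the induction.

By (2), $\sum_{t\le T}x_t\le c_h=O(T/\lambda_j(T)^d)$. Take $y_t=C/\lambda_j(t)^d$ with $C$ large. The times with $2^u\le\lambda_j(t)<2^{u+1}$ contribute $O(2^{u(d-1)}2^{-ud})$ to $\sum_ty_t\varepsilon_t$, so this sum converges.

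*Case II.* Here $h=1$, and (2) gives $c_1\le3R(T)$. Take $y_t=3\varepsilon_t$. Then (1) holds by maximality of $k$.

*Case III.* Let $z_t$ be the probability of entering the sieve at time $t$. Again $\sum_{t\le T}z_t\le3R(T)$. For any $m$, a visit to the sieve that ends with a check by time $T$ is of one of three kinds.

- It contains a revelation. A visit begun at $t$ lasts until $t+i$ with probability at most $2^{-i}$, so it contains a revelation with probability at most $2\varepsilon_t$. By Abel's inequality, the expected number of such visits is at most $6\sum_{t\le T}\varepsilon_t^2$.
- It survives $m$ waits. The expected number of such visits is at most $3R(T)2^{-m}$.
- It ends with a blind check after fewer than $m$ waits. Such a check causes a fall with probability at least $\rho^m$. The expected number of such visits is thus at most $\rho^{-m}\sum_{t\le T}\varepsilon_t^k$.

With $m=\lfloor(\log_2T)/(32k)\rfloor$, these bounds give
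$$\sum_{t\le T}x_t\le T^{1-2/k+o(1)}+T^{1-1/k-1/(32k)+o(1)}+T^{1/4+o(1)}.$$
Since $k\ge2$, we may take $y_t=Ct^{-1/k-1/(64k)}$. Then $y_t\varepsilon_t^{k-1}\le t^{-1-1/(64k)+o(1)}$, which is summable. ∎

### C.3 Fast automata

**Lemma 5.** *If $\mathcal A$ is $r$-fast, then $\mathcal P_{\mathcal A}$ is $\varepsilon$-winning.*

*Proof.* For the analysis, let the play return to rung $h$ after passing the final lock too. We show that this lock is passed almost surely.

*The strategy.* In locks, the agent guesses exactly the revealed bits. Elsewhere it ignores revelations. Divide time into *epochs* $[T,2T)$, where $T$ is a power of $2$. A run or trial begun in epoch $T$ uses the following parameters, with $L_0=T$.

- At rung $1\le i\le j$, play $v_m$ with $m=\lceil3\log_2L_{i-1}\rceil$ and then check. Put $L_i=|v_m|+1=\Theta(\lambda_i(T)^d)$.
- At rung $h$, play a word of length at most $CL_j^{1/r}$ that is rejected with probability at most $L_j^{-2}$, and then check. Put $L_h=CL_j^{1/r}+1$.
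- In the sieve, wait $\lceil(\log_2T)/(4k)\rceil$ times and then check.

For large $T$, a run at rung $i\ge1$ lasts at most $L_i=o(T)$ steps and fails with probability at most $L_{i-1}^{-2}\le1/2$. A trial lasts $O(L_h)$ steps and causes a fall with probability at most $T^{-2}$. It passes the final lock with probability at least
$$p_T=\varepsilon_{4T}^\ell\ \text{ in Cases I and II},\qquad p_T=\tfrac14T^{-1/(4k)}\varepsilon_{4T}^\ell\ \text{ in Case III}.$$
These bounds hold conditionally on the history before the run or trial. In the finitely many early epochs, the agent uses the parameters of a fixed large $T$.

*The prison is eventually left for good.* At most $T$ runs and trials begin in epoch $T$, and each causes a fall with probability at most $T^{-2}$. The sum of $1/T$ over the powers of $2$ converges, so almost surely there are finitely many falls. Each stay in the prison ends almost surely, as in Example 1.

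*Trials are frequent.* Call epoch $T$ *good* if the prison is visited during it or at least $cT/L_h$ trials begin in it, where $c>0$ is a small constant. We claim that every large epoch is good with probability at least $1/2$, given the history up to time $T-1$.

Let $n_i$ be the conditional expected number of runs of rung $i$ begun in the epoch. For $1\le i\le j$, any two passes of rung $i$ are separated by a failure at rung $i+1$, because Case I has no sieve. Hence
$$n_i/2\le1+TL_i^{-2}.$$
The expected time spent in these runs is at most $L_in_i\le2L_i+2T/L_i=o(T)$. The expected time spent in failed runs of rung $h$ is at most $TL_j^{-2}L_h=o(T)$. A run or trial in progress at time $T-1$ also takes $o(T)$ steps.

By Markov's inequality, all of these together take at most $T/2$ steps with probability at least $1/2$. If the prison is not visited, the rest of the epoch consists of trials and passing runs of rung $h$. Each lasts $O(L_h)$ steps, and each passing run is followed by a trial. Since $L_h=o(T)$, the claim follows.

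*Some trial succeeds.* Let $\psi(t)$ be $\lambda_j(t)^{-d/r}$, $t^{-1/r}$, or $t^{-1/(2k)}$ in Case I, II, or III, respectively. Then $\sum_t\psi(t)\varepsilon_t^\ell=\infty$:

- In Case I, convergence would give $R(T)=O(\lambda_j(T)^{d/r})$, although $d/r<a$.
- In Case II, $\varepsilon_t=O(t^{-1/(k+1)})$, so $\varepsilon_t^{k+\gamma}=O(\psi(t)\varepsilon_t^\ell)$.
- In Case III, $\varepsilon_t=O(t^{-1/(2k)})$, so $\varepsilon_t^k=O(\psi(t)\varepsilon_t^\ell)$.

Since $\psi$ and $\varepsilon$ are nonincreasing,
$$\frac{Tp_T}{L_h}=\Omega\big(T\psi(T)\varepsilon_{4T}^\ell\big)=\Omega\Big(\sum_{4T\le t<8T}\psi(t)\varepsilon_t^\ell\Big).$$
The sum of $\min(1,Tp_T/L_h)$ over all epochs therefore diverges. By the claim and Lévy's lemma, almost surely it also diverges over the good epochs.

All but finitely many good epochs contain the starts of at least $cT/L_h$ trials. So the conditional success probabilities of the trials have an infinite sum almost surely. By Lévy's lemma again, some trial succeeds. ∎

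## D Additional details for Section 6

### D.1 The gap for visit frequencies

**Proof of Proposition 1.** Let $\mathcal S$ be the greatest family of nonempty subsets of $W$ in which every $S$ has an action $a$ with $S\cdot as\in\mathcal S\cup\{\emptyset\}$ for all $s$. Call such an action *safe at $S$*.

A strategy is $W$-safe from $q$ exactly when $\{q\}\in\mathcal S$ and it plays only safe actions along histories of positive probability. We may assume $\{q\}\in\mathcal S$, since otherwise there is no $W$-safe strategy. A support is *accessible* if it can be reached from $\{q\}$ using safe actions.

A *pair* is $(S,U)$ with $S\in\mathcal S$ and $\emptyset\ne U\subseteq S$. There are fewer than $3^n$ pairs. Given a family $\mathcal F$ of pairs, an action $a$ is *allowed* at $(S,U)\in\mathcal F$ if it is safe at $S$ and $(S\cdot as,U\cdot as)\in\mathcal F$ whenever $U\cdot as\ne\emptyset$.

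Consider the graph on triples $(S,U,p)$ with $(S,U)\in\mathcal F$ and $p\in U$. It has an edge to $(S\cdot as,U\cdot as,p')$ whenever $a$ is allowed and $\delta(p,a)(s,p')>0$. Call $\mathcal F$ *recurrent* if every triple has a nonempty path to a triple whose state lies in $X$.

Recurrent families are closed under union. The greatest one is computed in exponential time by repeatedly deleting pairs that violate the condition. We can thus decide in exponential time the property

> $(\star)$ some recurrent family contains a pair $(S,U)$ with $S$ accessible.

We show that $(\star)$ implies that $q$ sustains $X$, and that its negation implies the sublinear bound. Together these prove the proposition.

*Assume $(\star)$.* The agent tries to follow a fixed safe history from $\{q\}$ to $S$. If it succeeds, it tracks the pair starting from $(S,U)$ and plays the allowed actions uniformly. If the signals deviate from the fixed history, or if the second component becomes empty, it plays safe actions forever. This strategy is $W$-safe and has finite memory.

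With positive probability, $S$ is reached while the true state lies in $U$. From then on, the triple is a finite Markov chain in which $X$ is reachable by a nonempty path from every vertex. Every window of some fixed length then contains a visit to $X$ with probability bounded below. So $q$ sustains $X$ in $W$.

*Assume that $(\star)$ fails.* Let $\sigma$ be a $W$-safe strategy with an expected number of at least $\varphi T$ visits to $X$ at times $1,\dots,T$, where $0<\varphi\le1$. It is a mixture of pure $W$-safe strategies, so we may assume that it is pure.

**Step 1: return times.** Let $\tau_m(t)\in\mathbb N\cup\{\infty\}$ be the delay from time $t$ to the $m$-th later visit to $X$. Put
$$F(t)=\sum_{m\ge1}2^{-m}\min(\tau_m(t),T).$$
Fix $m$, and let $t$ range over the visits to $X$ in $[1,T]$. The intervals $[t,t+\min(\tau_m(t),T))$ lie in $[1,2T)$ and cover each integer at most $m$ times. Hence, on every play,
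$$\sum_{1\le t\le T,\ q_t\in X}F(t)\le2T\sum_{m\ge1}m2^{-m}=4T.$$

Some history of positive probability, with its states included, therefore ends at a time $t$ in a state $p\in X$ and has conditional expectation of $F(t)$ at most $4/\varphi$. Let $S$ be the support after this history, and let $\sigma'$ be the continuation of $\sigma$. Then $S$ is accessible, $p\in S$, and $\sigma'$ plays safe actions from $S$. For the play from $p$ under $\sigma'$, we have
$$\mathbb E[\min(\tau_m(0),T)]\le2^{m+2}/\varphi\qquad\text{for all }m\ge1.\tag{4}$$

**Step 2: a tower of horizons.** Choose $C_0\ge1$ such that $16x(2/\beta)^x+1\le e^{e^x}$ for all $x\ge C_0$. Define
$$N_0=\lceil C_0/\varphi\rceil,\qquad N_{i+1}=\lceil(16/\varphi)(2/\beta)^{N_i}\rceil.$$
This sequence is increasing, and $\lambda_2(N_{i+1})\le N_i$.

Suppose that $N_{i+1}\le T$. We claim that every history from $p$ under $\sigma'$, of length $u\le N_i$ and positive probability, has an extension of positive probability that visits $X$ at a time in $(u,N_{i+1}]$.

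Otherwise, $\tau_{u+1}(0)>N_{i+1}$ almost surely given this history. Since $\sigma'$ is pure, the history has probability at least $\beta^u$. Then (4) gives $\beta^uN_{i+1}\le2^{u+3}/\varphi$, which contradicts the definition of $N_{i+1}$.

**Step 3: stabilization.** Let $\mathcal F_i$ consist of the pairs $(S\cdot w,\{p\}\cdot w)$, where $w$ ranges over the sequences of actions and signals of length at most $N_i$ that have positive probability from $p$ under $\sigma'$. These families increase with $i$, so $\mathcal F_i=\mathcal F_{i+1}$ for some $i<3^n$.

The actions that $\sigma'$ plays from $p$ in the first $N_{i+1}$ steps are then allowed for $\mathcal F_i$. If $N_{i+1}\le T$, Step 2 shows that $\mathcal F_i$ is recurrent. It contains $(S,\{p\})$, which would give $(\star)$.

Consequently $T<N_{3^n}$. With $j=2\cdot3^n$, we get $\lambda_j(T)\le N_0\le2C_0/\varphi$. This is the required bound, with $C=2C_0$. ∎

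### D.2 Soundness and completeness

Revelations cut a play into *periods*. We treat the start of the play as a revelation of the initial state. Under a divergent schedule, there are almost surely infinitely many periods.

If a period begins at time $t$, the next revelation comes after $i$ steps with probability
$$w_i=\varepsilon_{t+i}\prod_{u=1}^{i-1}(1-\varepsilon_{t+u}).$$
These weights are nonincreasing and sum to $1$.

Given the history at the start of the period, let the *local strategy* be the strategy of $\mathcal P$ that the agent would follow if no further revelation came. Let $x_i$ be the probability of being in a set $X$ after $i$ steps under this strategy. By independence, the next revealed state lies in $X$ with probability
$$\sum_{i\ge1}w_ix_i.\tag{5}$$

**Proof of Proposition 2.** Since $W^*=\Gamma(W^*)$, we can rank its states by the stage at which they enter the least fixed point. States satisfying (a) or (b) have rank $0$. Every other state sustains in $W^*$ the set of states of smaller rank. All ranks are below $n$.

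When $q\in W^*$ is revealed, the agent acts as follows.

- If $q\in Z$, it switches forever to a support-based strategy avoiding priority $1$, ignores further revelations, and wins.
- Otherwise, if $q$ satisfies (b), it plays uniformly among the actions that are safe for $W^*$ until the next revelation.
- Otherwise, it follows a sustaining strategy for the states of smaller rank until the next revelation.

This strategy has finite memory and does not depend on the schedule. Until the switch, all states visited lie in $W^*$.

Fix a divergent schedule. In a period of the second type, the local strategy reaches priority $2$ with positive probability within a fixed number of steps. Each of these steps is free of revelations with probability at least $1-\varepsilon_1$. So the period visits priority $2$ with probability bounded below.

In a period of the third type, apply Abel's inequality to (5) and Definition 3. The rank decreases with probability at least
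$$\varphi\sum_{i>J}w_i\ge\varphi(1-\varepsilon_1)^J.$$

Thus every block of $n$ periods contains the switch or a visit to priority $2$, with conditional probability bounded below. By Lévy's lemma, almost surely the agent switches or sees priority $2$ infinitely often. ∎

**Proof of Proposition 3.** Let $W$ be the set of states from which $\mathcal P$ is $\varepsilon$-winning. By Lemma 2(3), this set does not depend on the starting time. It contains $q_0$, so it suffices to show $W\subseteq\Gamma(W)$.

Under an almost-sure strategy, every state revealed with positive probability lies in $W$, because the continuation must be almost sure. Any state visited with positive probability is also revealed with positive probability. Finally, any finite number of steps can pass without a revelation. It follows that, almost surely, all local strategies of an almost-sure strategy are $W$-safe. In particular, every state of $W$ has a $W$-safe strategy.

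Let $X=\Gamma(W)$ and suppose that $Y=W\setminus X$ is nonempty. The states of $Y$ satisfy none of (a), (b), and (c). Consider a period of an almost-sure strategy that begins at time $t\ge1$ in a state of $Y$. By Proposition 1, for all $T$,
$$\sum_{i\le T}x_i\le\sqrt t+\frac{CT}{\lambda_j(\sqrt t)}.$$
This is trivial for $T\le\sqrt t$, and follows from monotonicity of $\lambda_j$ otherwise. By (5) and Abel's inequality, the next revealed state lies in $X$ with probability at most
$$\sqrt t\,\varepsilon_{t+1}+\frac C{\lambda_j(\sqrt t)}\le\frac{C'}{\lambda_j(t)}.$$
Here we used $\varepsilon_t\le R(t)/t=O(\lambda_1(t)/t)$ and $j\ge1$. The constant $C'$ depends only on $\mathcal P$ and $\varepsilon$.

Since $R=O(\lambda_{j+1})$, the times with $e^u\le\lambda_j(t)<e^{u+1}$ contribute $O((u+1)e^{-u})$ to $\sum_t\varepsilon_t/\lambda_j(t)$. This sum therefore converges. Choose $t_0$ such that
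$$\frac{C'}{\lambda_j(t_0)}+\sum_{t>t_0}\frac{C'\varepsilon_t}{\lambda_j(t)}<1.$$

Start an almost-sure strategy at time $t_0$ in a state of $Y$. A period begins at time $t>t_0$ with probability $\varepsilon_t$. By a union bound, the event $E$ that all revealed states lie in $Y$ has positive probability.

Since (b) fails in $Y$, a period beginning in $Y$ almost surely avoids priority $2$. Since (a) fails, (B2) shows that it visits priority $1$ with conditional probability at least $(\beta(1-\varepsilon_1))^{2^n}$. By Lévy's lemma, almost every play in $E$ sees priority $1$ infinitely often and never sees priority $2$. Such plays are losing, which is a contradiction.

Hence $Y=\emptyset$, and $q_0\in W\subseteq W^*$. ∎
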